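\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}

\title{Short Proofs for Learner-Private Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner minimizes a convex function on $[0,1]$ with gradient queries, and an eavesdropper who sees the queries must not locate the minimizer with probability above $1/L$. Xu, Xu and Yang proved that, under a Dirichlet process prior, this requirement has a cost that is multiplicative in $L$. We give a short proof of their theorem, valid on a larger range of parameters. The upper bound is replicated bisection in quantile coordinates. The lower bound hides one atom of the process and guesses the missing bits with coin flips. Neither bound requires tracking the learner's posterior or estimating special functions.

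The same argument shows that the leading constant is $1$ for every concentration parameter, which they left open. We also give a short proof of their minimax theorem, with a correction to the additive constant in its lower bound.
\end{abstract}

\section{Introduction}

An efficient search places its queries closer and closer to the point it is looking for. Anyone who watches the queries can therefore learn the answer without seeing a single response. To prevent this, the searcher must spend queries elsewhere, and the basic question is how many.

Xu, Xu and Yang~\cite{XXY} studied this question for convex functions with gradient feedback. Their Bayesian theorem models the gradient by a Dirichlet process. It states that accuracy $\epsilon$, together with privacy level $L$ at resolution $\delta$, costs on the order of $L\log(\delta/\epsilon)$ queries, apart from an initial search of at most $\log(1/(\delta L))$ queries.\footnote{Logarithms are binary. Statement numbers and comments on~\cite{XXY} refer to its arXiv text.} There are two obstacles to proving it. The minimizer is not uniformly distributed, which may help the adversary. Each response is a real number, which may help the learner.

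The purpose of this paper is to remove both obstacles by elementary means. A change of variable makes the minimizer uniform, and a comparison of three Gamma variables bounds the distortion. Once all of the process except the position of one atom is fixed, a response contains only one bit. These observations prove the Bayesian theorem in full (Theorem~\ref{thm:bayes}). The entire proof is in Section~\ref{sec:bayes} and uses only the two standard representations of the Dirichlet process.

Two further results are not needed for that proof. Theorem~\ref{thm:minimax} treats the minimax formulation of~\cite{XXY}. We recover its upper bound exactly, and its lower bound with $-4$ in place of $-2$; the bound with $-2$ is false. Theorem~\ref{thm:sharp} determines the Bayesian leading constant.

\subsection{Related Work}

\emph{Private sequential learning.} The model with binary responses is due to Tsitsiklis, Xu and Xu~\cite{TXX}. We borrow from them replicated bisection, guesses made of two nearby queries, and information sets. Their deterministic lower bound also has the form $2L+\log(\delta/\epsilon)-4$. Xu~\cite{Xu} introduced the method of counting queries in the cell of the target and letting the adversary pick one of the queries. Xu, Xu and Yang~\cite{XXY19} added an unprotected first phase for the learner, and an adversary who ignores early queries. We use all of these ideas.

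\emph{Gradient feedback.} The closest work is~\cite{XXY}, and we know of no other proof of its theorems. We keep its key observation that an atom of mass above $1/2$ must be the median. Quantiles also appear in the first phases of its algorithm. Our Lemma~\ref{lem:bisect} is a form of the classical resisting-oracle argument, which~\cite{XXY} uses and credits to Nemirovski.

\emph{Probabilistic tools.} The representations of the Dirichlet process are those of Ferguson~\cite{Fer} and Sethuraman~\cite{Set}. Hjort and Petrone~\cite{HP} give exact formulas for the laws of its quantiles, which we do not need. The coin flips in Lemma~\ref{lem:guess} adapt the familiar probabilistic proof of Kraft's inequality.

\section{The Model: Learner-Private Convex Optimization}

We recall the definitions of~\cite{XXY}. As in the proofs there, $L$ is a positive integer.

\paragraph{Learner} The unknown function $f^*$ belongs to a nonempty class $\calF$ of convex functions on $[0,1]$. Each $f\in\calF$ has a unique minimizer $x_f$, and $X^*=x_{f^*}$. A query $q\in[0,1]$ returns the gradient of $f^*$ at $q$. At a kink any subgradient may be returned, and a strategy must work however it is chosen. Thus a negative response certifies $X^*\ge q$, and a nonnegative one certifies $X^*\le q$.

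The queries $q_1,\dots,q_n$ and the final estimate $\widehat X$ are measurable functions of the earlier responses and of an independent seed $Y$ with finitely many values. We take these functions to be defined on all response sequences. A strategy is \emph{$\epsilon$-accurate} if $|\widehat X-x_f|\le\epsilon/2$ with probability one for each $f\in\calF$.

\paragraph{Adversary} The adversary knows the strategy and sees the queries only. From them it forms a possibly randomized estimate $\widetilde X$. It \emph{succeeds} if $|\widetilde X-X^*|\le\delta/2$.

\paragraph{Minimax} A strategy is \emph{$(\delta,L)$-private} if, for each adversary, the infimum over $f^*\in\calF$ of the success probability is at most $1/L$.

\paragraph{Bayesian} Here $f^*$ is drawn from a prior. A strategy is \emph{$(\delta,L)$-private} if each adversary succeeds with overall probability at most $1/L$.

\paragraph{Private query complexity} In either formulation, $N(\epsilon,\delta,L)$ is the least $n$ for which some accurate and private strategy uses at most $n$ queries. Appending queries at $0$ reveals nothing, so in lower bounds we assume that exactly $n$ are made.

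\section{Main Results}

\subsection{Minimax formulation}

The richness condition of~\cite{XXY} is the following.

\begin{assumption}\label{as:rich}
If $f\in\calF$ and an interval $I\subset[0,1]$ contains $x_f$, then each point of $I$ is the minimizer of some $g\in\calF$ whose gradient equals that of $f$ outside $I$.
\end{assumption}

\begin{theorem}[Minimax Query Complexity]\label{thm:minimax}
Under Assumption~\ref{as:rich}, if $2\epsilon\le\delta\le1/L$, then
\[
2L+\log\frac\delta\epsilon-4<N(\epsilon,\delta,L)\le\max\Big\{2L+\log\frac\delta\epsilon,\;L+\log\frac1\epsilon\Big\}.
\]
\end{theorem}

The maximum equals its first term exactly when $L\ge\log(1/\delta)$, so the upper bound is that of~\cite[Theorem~1]{XXY}. We return to the constant in the lower bound in Section~\ref{sec:disc}.

\subsection{Bayesian formulation}

Let $\mu$ be a Dirichlet process on $[0,1]$ with uniform base measure and concentration $\alpha>0$, and let $F(x)=\mu([0,x])$. We use two standard facts.

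\begin{itemize}
\item \emph{Gamma representation}~\cite{Fer}. For a partition of $[0,1]$ into intervals $I_1,\dots,I_r$, the vector $(\mu(I_j))_j$ has the law of $(\Gamma_j/\sum_i\Gamma_i)_j$. Here the $\Gamma_j$ are independent Gamma variables with scale $1$ and shapes $\alpha|I_j|$, and shape $0$ means the constant $0$.
\item \emph{Stick-breaking}~\cite{Set}. We may take
\begin{equation}\label{eq:stick}
F(x)=\sum_{k\ge1}\beta_k\one\{U_k\le x\},\qquad \beta_k=V_k\prod_{j<k}(1-V_j),
\end{equation}
where $U_k\sim\mathrm{Unif}[0,1]$ and $V_k\sim\mathrm{Beta}(1,\alpha)$ are all independent.
\end{itemize}

\begin{definition}[The prior of~\cite{XXY}]
Draw a scale $\gamma\in(0,1]$ independently of $F$, and set $f^*(x)=\gamma\int_0^x(2F(t)-1)\,dt$.
\end{definition}

The law of $\gamma$ plays no role below. The gradient is $\gamma(2F-1)$, so $X^*=\min\{x:F(x)\ge1/2\}$.

\begin{theorem}[Bayesian Query Complexity]\label{thm:bayes}
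Let $\alpha>0$ and $K=\max\{2\alpha,6\}$. If $2\epsilon\le\delta<1/(KL)$, then
\[
c_1L\log\frac\delta\epsilon\le N(\epsilon,\delta,L)\le L\log\frac\delta\epsilon+c_2L+\log\frac1{\delta L},
\]
where $c_1=2^{-\alpha}$ and $c_2=\alpha+\log K+3$.
\end{theorem}

This contains~\cite[Theorem~2]{XXY}. That theorem asserts the same inequalities for positive constants depending only on $\alpha$, with $c_1\to1$ as $\alpha\to0$. It assumes $\delta<1/(2LH_\alpha)$, where $H_\alpha=(3+2e^{-1})\alpha+14>K$.

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with the original proof.} The Bayesian proof in~\cite{XXY} has three parts, and each is replaced here.
\begin{enumerate}
\item The density of $X^*$ is bounded there by differentiating a Beta tail probability and proving four estimates with the Gamma and digamma functions (Appendix~B). Here the lower bound is immediate, and the upper bound takes two first-moment estimates.
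\item The algorithm there samples $L-1$ decoys, spends a phase separating them, and is analyzed against a genie-aided adversary. Ours is deterministic, and its $L$ candidates are automatically separated and equally likely.
\item The lower bound there uses self-similarity of the process to identify the posterior after every query, and then controls the shrinking of the learner's interval (Appendix~A and Lemmas~3 and~4). Here a single simulation replaces these steps.
\end{enumerate}
Our argument also avoids a lost factor of two. Step~4 of the lower bound in~\cite{XXY} takes the final interval to have length at most $\epsilon/2$, while accuracy gives only $\epsilon$. With that change it yields $\log(\delta/(2\epsilon))$, which vanishes at $\delta=2\epsilon$.

\paragraph{The constant in the minimax lower bound.} Theorem~1 of~\cite{XXY} claims $N\ge2L+\log(\delta/\epsilon)-2$. For $(\epsilon,\delta,L)=(1/8,1/4,3)$ this says $N\ge5$, but four queries suffice.

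Query $1/8$ and $5/8$. If the first response is negative and the second is not, bisect $[1/8,5/8]$ twice. Otherwise query $6/8$ and $7/8$. In every case $X^*$ is confined to an interval of length $1/8$. By Assumption~\ref{as:rich}, $\calF$ contains functions minimized at $0$, $2/3$ and $1$. All three produce the same queries, and their minimizers are more than $1/4$ apart. Any adversary therefore succeeds with probability at most $1/3$ on one of them. The saving arises because a guess at an endpoint of $[0,1]$ takes only one query. In this example Theorem~\ref{thm:minimax} gives $N\ge4$, which is exact.

\paragraph{Open questions.} For binary responses and a uniform target, the complexity is $L\log(\delta/\epsilon)+\log(1/(\delta L))$ up to an error $O(L)$~\cite{XXY19}. We do not prove a lower bound of this precision for the Dirichlet prior, and we do not consider higher dimensions.

\section{Proof of Main Results}

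\subsection{Overview of Main Ideas}

\paragraph{Minimax setting} Privacy is governed by whether $L$ well-separated minimizers can produce the same queries. The upper bound builds one such query sequence. For the lower bound, consider the $L-1$ gaps between these minimizers. After $2L-3$ queries some gap has received at most one, and more than half of a length $\delta$ remains to be searched.

\paragraph{Bayesian setting} If $G$ is the distribution function of $X^*$, then $G(X^*)$ is uniform. We run a private search for this uniform target, and need only know that $G$ and $G^{-1}$ are Lipschitz.

For the lower bound, cut $[0,1]$ into about $1/\delta$ cells, and let $T$ count the queries in the cell of $X^*$. Suppose that the position of the atom at $X^*$ is the only unknown. By guessing its cell and $T$ bits, one can reproduce the learner's estimate with probability about $\delta2^{-T}$. A blind guess is accurate with probability at most $\epsilon$, so $T$ is on average at least about $\log(\delta/\epsilon)$. Privacy allows only a fraction $1/L$ of the queries, on average, to lie in that cell.

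\subsection{Proof under the Minimax Setting}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Let $n$ be the integer part of the claimed bound, and put $\ell_j=\epsilon2^{\,n-2\min\{j,L-1\}}$ for $1\le j\le L$. Then $\ell_j\ge\epsilon2^{n-2L+2}>\delta$. Also $\sum_j\ell_j\ge\epsilon2^{n-L+1}>1$; the first inequality is an equality for $L\le2$, and follows from the term $\ell_1$ alone for $L\ge3$. Since $L\delta\le1$, we can choose $0=a_0<\dots<a_L=1$ with $\delta\le a_j-a_{j-1}\le\ell_j$.

In round $j=1,\dots,L-1$, query $a_{j-1}+\epsilon$ and $a_j$. If the first response is negative and the second is not, \emph{exit}: bisect $[a_{j-1},a_j]$ with the remaining $n-2j$ queries. If no round exits, bisect $[a_{L-1},1]$ with the remaining $n-2(L-1)$ queries, moving left on each nonnegative response.

By the choice of $\ell_j$, each of these bisections ends with an interval of length at most $\epsilon$. This gives accuracy if a round exits or if all responses in the rounds are negative. In the remaining case, the first nonnegative response occurs at some $a_{j-1}+\epsilon$, and the learner knows that $X^*\in[a_{j-1},a_{j-1}+\epsilon]$.

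For privacy, use Assumption~\ref{as:rich} to choose functions minimized at $a_{j-1}+j\tau$, for $1\le j\le L$. If $\tau>0$ is small enough, none of them causes an exit, and the last bisection always moves left. They thus produce the same queries. Their minimizers are more than $\delta$ apart, so the adversary's $L$ success probabilities sum to at most $1$.
\end{proof}

For the lower bound, let the oracle return right derivatives, and the left derivative at $1$. Write $D(a,b)=[a,b)$ if $b<1$, and $D(a,1)=[a,1]$. By Assumption~\ref{as:rich}, a minimizer in the closed interval $[a,b]$ can be moved to any point of $[a,b]$ without changing the responses outside $D(a,b)$. The following lemma is proved at the end of this subsection.

\begin{lemma}\label{lem:bisect}
Run an $\epsilon$-accurate strategy with $n$ queries on $f$, with a fixed seed. If $x_f\in[a,b]$ and the first $t\le n$ queries avoid $D(a,b)$, then $b-a\le\epsilon2^{n-t}$.
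\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
For $L=1$, apply the lemma to $[0,1]$ with $t=0$. Let $L\ge2$. The \emph{information set} of a query sequence consists of the points $x_f$ such that $f$ produces that sequence for some seed. Suppose every information set could be covered by $L-1$ closed intervals of length $\delta$. Then the midpoint of a random one would succeed with probability at least $1/(L-1)$ for every $f$. Hence some sequence $\bar q$ has an information set $S$ with no such cover.

It follows that the sets $S_1=S$ and $S_{j+1}=S\cap(\delta+\inf S_j,\infty)$, for $j<L$, are nonempty. Choose $x_L\in S_L$ and then, going downward, $x_j\in S_j$ with $x_j<x_{j+1}-\delta$.

Let $t=\min\{n,2L-3\}$. One of the $L-1$ disjoint sets $D(x_j,x_{j+1})$ contains at most one of the first $t$ queries of $\bar q$. Call it $q$, and put $q=x_j$ if there is none. Both $x_j$ and $x_{j+1}$ are minimizers in runs that produce $\bar q$. Apply Lemma~\ref{lem:bisect} to $[x_j,u]$ for $x_j\le u<q$, and to $[v,x_{j+1}]$ for $q<v\le x_{j+1}$. This gives
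\[
\delta<(q-x_j)+(x_{j+1}-q)\le2\epsilon\,2^{n-t}.
\]
As $\delta\ge2\epsilon$, we have $t<n$. So $t=2L-3$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
We use downward induction on $t$. Choose $g_a$ and $g_b$ minimized at $a$ and $b$, with the same responses as $f$ outside $D(a,b)$. The three runs share their first $t$ responses. If $t=n$, they share the estimate, so $b-a\le\epsilon$. Otherwise they share the next query $q$. If $q\notin[a,b]$, apply the induction hypothesis to $f$. If $q\in[a,b]$, apply it to $g_a$ on $[a,u]$ for $a\le u<q$, and to $g_b$ on $[v,b]$ for $q<v\le b$. Both $q-a$ and $b-q$ are then at most $\epsilon2^{n-t-1}$.
\end{proof}

\subsection{Proof under the Bayesian Setting}\label{sec:bayes}

Let $\calA=\{\beta_1>1/2\}$. On this event, $F(U_1)>1/2$ and $F(x)<1/2$ for $x<U_1$. Hence
\begin{equation}\label{eq:heavy}
\pb(\calA)=2^{-\alpha},\qquad U_1\text{ is independent of }\calA,\qquad X^*=U_1\text{ on }\calA.
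\end{equation}
Let $G(t)=\pb\{X^*\le t\}=\pb\{F(t)\ge1/2\}$. Each half of the theorem rests on one lemma, and both lemmas are proved at the end of this subsection.

\begin{lemma}\label{lem:lip}
For $0\le s<t\le1$, we have $2^{-\alpha}(t-s)\le G(t)-G(s)\le K(t-s)$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bayes}]
By Lemma~\ref{lem:lip}, $G$ is an increasing bijection of $[0,1]$, and $Z=G(X^*)$ is uniform. To \emph{test} $z$ means to query $G^{-1}(z)$, which certifies either $Z\ge z$ or $Z\le z$.

Let $h$ be the largest integer with $w:=2^{-h}/L>K\delta$. Then $0\le h\le\log(1/(\delta L))$ and $w\le2K\delta$. Put $m=\lceil\log(2^\alpha w/\epsilon)\rceil$, and write
\[
Z=w(Li^*+j^*+R),\qquad i^*\in\{0,\dots,2^h-1\},\quad j^*\in\{0,\dots,L-1\},\quad R\in[0,1].
\]
Since $Z$ is uniform, $i^*$, $j^*$ and $R$ are independent and uniform. The strategy is as follows.
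\begin{enumerate}
\item Find $i^*$ by $h$ steps of bisection on $Z$.
\item Find $j^*$ by testing all of $w(Li^*+j)$, $j=1,\dots,L-1$.
\item Perform $m$ steps of bisection on $R$. To compare $R$ with $r$, test all of $w(Li^*+j+r)$ in the order $j=0,\dots,L-1$, and use only the answer for $j=j^*$.
\end{enumerate}

\textbf{Accuracy:} For every $f^*$, the answers confine $Z$ to a closed interval of length $w2^{-m}\le2^{-\alpha}\epsilon$. By Lemma~\ref{lem:lip}, its preimage under $G$ has length at most $\epsilon$. The learner outputs the midpoint of that preimage.

\textbf{Privacy:} Almost surely $Z$ is none of the finitely many possible test points, and then the queries are a function of $(i^*,R)$. Given $(i^*,R)$, the minimizer is uniform on the $L$ points $G^{-1}(w(Li^*+j+R))$. By Lemma~\ref{lem:lip}, these are at least $w/K>\delta$ apart. An estimate is within $\delta/2$ of at most one of them, so it succeeds with probability at most $1/L$.

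\textbf{Query complexity:} Since $m\le\log(\delta/\epsilon)+\alpha+\log K+2$, the number of queries is
\[
h+(L-1)+Lm\le\log\frac1{\delta L}+L\log\frac\delta\epsilon+c_2L.\qedhere
\]
\end{proof}

We turn to the lower bound. Fix an $\epsilon$-accurate strategy with $n$ queries, and let the oracle return $\gamma(2F(q)-1)$.\footnote{The choice of subgradient is immaterial here. By~\eqref{eq:bit} below, once everything except $U_k$ is fixed, only finitely many points can be queried. So almost surely no query hits an atom.} Partition $[0,1]$ into $M=\lceil1/\delta\rceil$ intervals of length $1/M\le\delta$, called \emph{cells}. Let $J^*$ be the cell containing $X^*$, and let $T=\sum_{i\le n}\one\{q_i\in J^*\}$.

\begin{lemma}\label{lem:guess}
For every $k\ge1$ and every event $\calE$ determined by the weights $(\beta_j)_{j\ge1}$,
\[
\E\big[2^{-T}\,\one_\calE\,\one\{X^*=U_k\}\big]\le\epsilon M\,\pb(\calE).
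\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bayes}]
Take $k=1$ and $\calE=\calA$. By~\eqref{eq:heavy}, we get $\E[2^{-T}\mid\calA]\le\epsilon M\le(1+\delta)\epsilon/\delta$. Jensen's inequality and $\log(1+\delta)\le2\delta$ give
\begin{equation}\label{eq:many}
\E[T\mid\calA]\ge\log\frac\delta\epsilon-2\delta.
\end{equation}
The right side is positive, so $n\ge1$.

An adversary who outputs the midpoint of the cell containing $q_i$ succeeds whenever $q_i\in J^*$. A private strategy therefore satisfies
\begin{equation}\label{eq:few}
\pb\{q_i\in J^*\}\le1/L\qquad\text{for each }i,
\end{equation}
and so $\pb\{q_i\in J^*\mid\calA\}\le2^\alpha/L$. The first query depends only on the seed, so~\eqref{eq:heavy} gives the better bound $\pb\{q_1\in J^*\mid\calA\}=1/M\le\delta$. Thus $\E[T\mid\calA]\le\delta+(n-1)2^\alpha/L$. Comparing with~\eqref{eq:many} and using $3\delta L<1$, we obtain
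\[
n\ge1+2^{-\alpha}L\Big(\log\frac\delta\epsilon-3\delta\Big)\ge2^{-\alpha}L\log\frac\delta\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By~\eqref{eq:heavy}, $G(t)-G(s)\ge\pb(\calA\cap\{s<U_1\le t\})=2^{-\alpha}(t-s)$.

For the upper bound we may assume $(s,t)\ne(0,1)$. Represent the masses of $[0,s]$, $(t,1]$ and $(s,t]$ by independent Gamma variables $A$, $B$ and $C$, with shapes $a=\alpha s$, $b=\alpha(1-t)$ and $c=\alpha(t-s)$. If $s<X^*\le t$, neither outer interval carries more than half of the mass. Hence
\[
G(t)-G(s)\le\pb\{|A-B|\le C\}=:p.
\]
By symmetry assume $b\ge a$, so that $b>0$ and $b+c\ge\alpha/2$. Given $A$ and $C$, the event asks $B$ to lie in a specified interval of length $2C$.

If $b\ge1$, then $B$ is distributed as a standard exponential plus an independent variable, so its density is at most $1$. Thus $p\le2\,\E C=2\alpha(t-s)$.

If $b<1$, the density of $B$ is decreasing on $(0,\infty)$, so the most likely interval of length $2C$ is $[0,2C]$. Markov's inequality for $C/(B+C)\sim\mathrm{Beta}(c,b)$ gives
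\[
p\le\pb\{B\le2C\}=\pb\Big\{\frac C{B+C}\ge\frac13\Big\}\le\frac{3c}{b+c}\le6(t-s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
By~\eqref{eq:stick}, the response to a query $q$ is
\begin{equation}\label{eq:bit}
\gamma\Big(2\beta_k\sigma+2\sum_{j\ne k}\beta_j\one\{U_j\le q\}-1\Big),\qquad\text{where }\sigma=\one\{U_k\le q\}.
\end{equation}
Run the strategy a second time with the same seed, answering by~\eqref{eq:bit} but \emph{guessing} each bit $\sigma$. To do so, choose one cell $J$ uniformly at random. Guess $\sigma=0$ for queries to the left of $J$, and $\sigma=1$ for queries to its right. For each query in $J$, flip a new fair coin. Let $\widehat X'$ be the resulting estimate.

This run never uses $U_k$. So the uniform variable $U_k$ is independent of $(\widehat X',\one_\calE)$, and
\begin{equation}\label{eq:blind}
\pb\big(\calE\cap\{|\widehat X'-U_k|\le\epsilon/2\}\big)\le\epsilon\,\pb(\calE).
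\end{equation}
Now condition on $Y$, $\gamma$ and all $(\beta_j,U_j)$, which fixes the true run, and suppose $X^*=U_k$. With conditional probability $2^{-T}/M$, we have $J=J^*$ and the first $T$ coins equal the bits of the $T$ true queries in $J^*$. The two runs then agree query by query, and accuracy gives $|\widehat X'-U_k|\le\epsilon/2$. The left side of~\eqref{eq:blind} is therefore at least $\E[2^{-T}\one_\calE\one\{X^*=U_k\}]/M$.
\end{proof}

\section{Extension to the Sharp Leading Constant}

The factor $2^{-\alpha}$ arose because we applied Lemma~\ref{lem:guess} to one atom only. Using more atoms closes the gap between the leading constants, which is listed as an open question in~\cite[Section~4]{XXY}.

\begin{theorem}\label{thm:sharp}
In the Bayesian formulation, fix $\alpha>0$, $L$ and $\delta<1/(KL)$. Then $N(\epsilon,\delta,L)\sim L\log(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}

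\begin{proof}
Theorem~\ref{thm:bayes} gives the upper bound. Let $\calA_m=\{X^*\in\{U_1,\dots,U_m\}\}$ and $p_m=\pb(\calA_m)>0$. Sum Lemma~\ref{lem:guess} over $k\le m$, with $\calE$ the whole space. Since $M\le2/\delta$, this gives $\E[2^{-T}\mid\calA_m]\le2m\epsilon/(\delta p_m)$. By~\eqref{eq:few} and Jensen's inequality,
\[
\frac nL\ge\E T\ge p_m\,\E[T\mid\calA_m]\ge p_m\Big(\log\frac\delta\epsilon-\log\frac{2m}{p_m}\Big).
\]
Thus $\liminf_{\epsilon\to0}N/(L\log(1/\epsilon))\ge p_m$ for every $m$.

It remains to show that $p_m\to1$, that is, that $X^*$ is almost surely an atom. This is an analogue of the classical fact that a subordinator without drift crosses a fixed level by a jump, and it has a direct proof. By~\eqref{eq:stick},
\[
F(x)=\beta_1\one\{U_1\le x\}+(1-\beta_1)F_1(x),
\]
where $F_1$ is a purely atomic distribution function independent of $\beta_1$. If $X^*$ is not an atom, then $F(X^*)=1/2$, so $1/(2(1-\beta_1))$ lies in the range of $F_1$ or of $1-F_1$. Both ranges have Lebesgue measure zero, because the jumps of $F_1$ skip disjoint open intervals of total length $1$. Since $1/(2(1-\beta_1))$ has a density and is independent of $F_1$, this event has probability zero.
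\end{proof}

\end{document}
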